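# Minimal Constraint Violation Probability and Input-to-State Stability in Linear Model Predictive Control: A Sharp Trade-Off

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model predictive control can be designed to minimize the probability of violating state constraints. The stability theorem of Fink et al. for this approach concerns a quadratic surrogate of that probability. We treat the probability itself. We consider Schur-stable linear systems with compact convex constraints and i.i.d. log-concave disturbances whose compact support has the origin in its interior, under a robust invariance condition. For every $\varepsilon\in(0,1)$, we construct a controller that is globally exponentially input-to-state stable and whose probability of ever violating the constraints is at most $1+\varepsilon$ times the minimum, from every initial state. The minimum is taken over all causal controllers if dynamic programming is used, and over open-loop plans if finite-horizon convex programs are used. For $n$ states and a fixed decay factor $\rho$ close enough to one, the gain is $O\big(\exp\sqrt{(2/n)\ln(1/\rho)\ln(1/\varepsilon)}\big)$. An example for each $n\ge2$ shows that, against all causal controllers, this gain is optimal up to a constant factor, that $\varepsilon=0$ is impossible, and that memory is necessary.

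## I. Introduction

A controller for a safety-critical plant has to regulate the state and keep it within its constraints, although the plant is disturbed. Robust model predictive control (MPC) does both inside its feasible set, but offers no input outside it. Stochastic MPC accepts a prescribed risk without asking whether a smaller one was available. Constraint violation probability minimization (CVPM) instead satisfies the constraints robustly where this is possible and minimizes the risk elsewhere.

Fink, Brüdigam, Wollherr, and Leibold [1] developed CVPM-MPC for linear systems with linear constraints. Their main theorem [1, Thm. 2] states that the closed loop is input-to-state stable (ISS). It concerns a surrogate: outside the robustly feasible set, the probability is replaced by a weighted distance of the predicted mean from that set. It gives no bound on the violation probability of the closed loop. This paper determines what can be guaranteed for the probability itself.

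### A. Related Work

CVPM was introduced for norm constraints in [2]. Time-variant constraints are treated in [3], with feasibility and stability results.

Köhler and Zeilinger [4] prove global ISS for MPC of open-loop stable systems by relaxing the initial state, and they bound the cumulative size of the violations. Robust predictive control barrier functions [5] steer the state back to a safe set. ISS in probability for stochastic MPC with a backup controller is shown in [6]. These guarantees do not compare the violation probability with the smallest achievable one.

That smallest probability is studied in stochastic reachability. Its Bellman equation is known [7], as are its log-concavity [8] and its relation to robust invariant sets [9]. A recent combination with MPC is [10]. These works do not address ISS. The principle that replanning preserves a probabilistic guarantee in expectation appears in open-loop feedback control [11] and in [12].

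Our controller switches to a stabilizing fallback. Lu and Mo [13] use such a switch for uncertified linear controllers and quantify the loss in quadratic cost. Our switching signal is related to dynamic event triggering [14], and our stability estimate has the fading-memory form of [15].

To our knowledge, ISS has not previously been established together with a near-minimal closed-loop violation probability, and the trade-off between the two has not been determined.

### B. Contribution and Structure

Under the assumptions of Section II, Theorem 1 strengthens [1, Thm. 2] in four ways.

1. The controller minimizes the exact joint probability, for log-concave disturbances rather than only truncated Gaussian ones.
2. ISS is exponential with a linear gain, and it holds for disturbances of any size.
3. The probability of ever violating the constraints is within a factor $1+\varepsilon$ of the minimum over open-loop plans or, with dynamic programming, over all causal controllers.
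4. The robustly safe set is reached in finite time, with a geometric tail.

Theorem 2 gives a matching lower bound on the gain in an example. It also shows that the ISS statement of [1] becomes false if the surrogate is simply replaced by the exact probability.

Section II states the problem and Section III the method. Section IV contains the main theorem, and Section V the lower bound. Sections VI and VII discuss the results and conclude. The lemmas are proved in the appendices, without using results of [1].

### C. Notation

The Minkowski sum and the Pontryagin difference are $\oplus$ and $\ominus$. We write $\|x\|_Q^2=x^\top Qx$, and $1_{\mathcal X}$ is an indicator function. The $i$-th coordinate of $x$ is $x^{(i)}$. A causal controller chooses $u_t\in\mathcal U$ as a Borel function of $x_0,\dots,x_t$. The history up to time $t$ is $\mathcal H_t$.

## II. Problem Setup

### A. System Dynamics

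Consider
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathcal U, \tag{1}$$
with the state constraint $x_t\in\mathcal X$ for $t\ge1$. The nonsingular disturbance matrix of [1] is absorbed into $w_t$. We write $m_t=Ax_t+Bu_t$.

**Assumption 1.** The sets $\mathcal X$ and $\mathcal U$ are compact and convex and contain the origin. The $w_t$ are i.i.d. with a log-concave density. Its support $\mathcal W$ is compact and has the origin in its interior.

Probabilities refer to this distribution. Deterministic estimates also cover disturbances outside $\mathcal W$ where this is stated.

**Assumption 2.** The matrix $A$ is Schur stable.

We fix a norm whose induced norm satisfies $\|A\|\le\lambda$ with $\lambda\in(0,1)$. We also fix $r>0$ such that $\{\|w\|\le r\}\subset\operatorname{int}\mathcal W$.

### B. Model Predictive Control

For a horizon $N\ge1$ and an input sequence $\underline u$, let $\bar x_j$ be the undisturbed prediction from $\bar x_0=x$. The cost is
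$$J(x,\underline u)=\sum_{j=0}^{N-1}\big(\|\bar x_j\|_Q^2+\|u_j\|_R^2\big)+\|\bar x_N\|_{Q_{\rm f}}^2,\qquad Q,R,Q_{\rm f}\succ0 .$$
Let $\mathcal F_j=\mathcal W\oplus A\mathcal W\oplus\dots\oplus A^{j-1}\mathcal W$ and $\mathcal F_0=\{0\}$. We consider two predictors. Each specifies a class of *plans* and a *success probability* for each plan.

**Feedback predictor.** A plan is any causal controller. Its success probability is $\Pr(x_t\in\mathcal X\ \forall t\ge1)$.

**Open-loop predictor.** A plan is a sequence $\underline u\in\mathcal U^k$ with $1\le k\le N$. Given a terminal set $\mathcal X_{\rm f}$, its success probability is
$$P_k(x,\underline u)=\Pr(x_1,\dots,x_{k-1}\in\mathcal X,\ x_k\in\mathcal X_{\rm f}\mid x_0=x). \tag{2}$$

**Assumption 3.** The condition for the chosen predictor holds.

(a) *Feedback.* There is a set $\mathcal C$ with $\mathcal W\subseteq\mathcal C\subseteq\mathcal X$ such that each $x\in\mathcal C$ admits $u\in\mathcal U$ with $\{Ax+Bu\}\oplus\mathcal W\subseteq\mathcal C$.

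(b) *Open loop.* $\mathcal X_{\rm f}=\mathcal Z\oplus\mathcal F_N\subseteq\mathcal X$, where $\mathcal Z$ is compact and convex and contains the origin. For some $K$, with $A_K=A+BK$,
$$K\mathcal Z\subseteq\mathcal U,\qquad A_K\mathcal Z\oplus A^N\mathcal W\subseteq\mathcal Z,\qquad A_K^\top Q_{\rm f}A_K+Q+K^\top RK\preceq Q_{\rm f}.$$

Condition (a) holds in the setting of [1] whenever the safe case there is recursively feasible. Condition (b) is a terminal condition of the usual constraint-tightening type [16]. It replaces [1, Ass. 3, 5, 6]. Unlike [1], we impose invariance on the tightened set and use one gain for the set and the cost, because the shifted plan needs both.

### C. Problem Statement

Let $p(x)$ be the supremum of the success probabilities of all plans from $x$, and let $v(x)=1-p(x)$. For the feedback predictor we also write $v^\star$. This is the smallest violation probability that any causal controller can achieve. An input is *exact* at $x$ if it is the first input of a plan attaining $p(x)$.

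**Remark 1.** If Assumption 3(b) holds with $K=0$, then $A\mathcal X_{\rm f}\oplus\mathcal W\subseteq\mathcal X_{\rm f}$. Appending zero inputs then never decreases (2), so $k=N$ is optimal. This is the probability minimization of [1, Problem 1]. For general $K$, allowing $k<N$ can only lower $v$.

A closed loop is ISS if $\|x_t\|\le\beta(\|x_0\|,t)+\alpha(\max_{k<t}\|w_k\|)$ for some $\beta\in\mathcal{KL}$ and $\alpha\in\mathcal K$. We ask for more. For $\rho\in(0,1)$, define
$$s_0=\|x_0\|,\qquad s_{t+1}=\max\{\rho s_t,\|w_t\|\}. \tag{3}$$
The closed loop has *gain* $\gamma$ if, for all $t$,
$$\|x_t\|\le\gamma s_t=\gamma\max\Big\{\rho^t\|x_0\|,\ \max_{k<t}\rho^{t-1-k}\|w_k\|\Big\}. \tag{4}$$

**Problem 1.** Find a controller that satisfies (4) and has violation probability at most $(1+\varepsilon)v(x_0)$ for every $x_0$. Determine how $\gamma$ must depend on $\varepsilon$.

## III. Method

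### A. CVPM-MPC

Define $\mathcal X_{\rm S}=\{x:p(x)=1\}$ and $\mathcal S=\mathcal X\cap\mathcal X_{\rm S}$. The controller recovers $w_t=x_{t+1}-m_t$ from the measurements and updates (3). It has one further parameter, a threshold $\delta\ge0$, and distinguishes three cases.

*1) Safe case: $x_t\in\mathcal X_{\rm S}$.* With the open-loop predictor, apply the first input of the solution of
$$V(x)=\min_{\underline u\in\mathcal U^N}J(x,\underline u)\quad\text{s.t.}\quad\bar x_j\in\mathcal X\ominus\mathcal F_j\ \ (1\le j<N),\quad\bar x_N\in\mathcal Z. \tag{5}$$
This is the safe case of [1]. With the feedback predictor, let $\psi(x)=\min\{a\ge0:x\in a\mathcal S\}$ and apply any $u\in\mathcal U$ with
$$Ax+Bu\in\min\{1,\psi(x)\}\,(\mathcal S\ominus\mathcal W). \tag{6}$$

*2) Probabilistic case: $0<p(x_t)<1$ and $s_t\ge\delta$.* Apply an exact input.

*3) Recovery case: otherwise.* Apply any $u\in\mathcal U$ with $\|Ax_t+Bu\|\le\lambda\|x_t\|$, for example $u=0$.

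Remaining freedom may be used to minimize a cost. In each case, we fix a choice that is a Borel function of $x_t$. Such choices exist by compactness and continuity.

Safe-case inputs are exact, and every input is exact where $p=0$. Hence $\delta=0$ gives a static feedback that always applies exact inputs. We call it *exact CVPM*. For $\delta>0$, an exact input is given up only after a long run of very small disturbances has failed to bring the state into $\mathcal X_{\rm S}$.

### B. Probability Optimization

Define
$$g=1_{\mathcal X}\,p,\qquad q(m)=\mathbb E\,g(m+w).$$

**Lemma 1.** Let Assumptions 1 and 3 hold.

(a) The function $p$ is continuous, the supremum defining it is attained, and $\mathcal W\subseteq\mathcal S$. The set $\{p=a\}$ has measure zero for each $a\in(0,1)$.

(b) A plan from $x$ with first input $u$ has success probability at most $q(Ax+Bu)$.

(c) For the feedback predictor, $p$ and $q$ are log-concave and $p(x)=\max_{u\in\mathcal U}q(Ax+Bu)$. The exact inputs are the maximizers.

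(d) For the open-loop predictor, each $P_k$ is log-concave. The set $\mathcal X_{\rm S}$ is the feasible set of (5), and it contains $\mathcal X_{\rm f}$.

*Proof.* See Appendix A. ∎

After taking logarithms, the probabilistic case therefore requires $N$ convex programs with the open-loop predictor, or one if $K=0$. With the feedback predictor, it requires one convex program in $u$ once $q$ has been computed.

## IV. Properties

### A. Recursive Feasibility

The next lemma shows that the safe case is feasible and persists under modeled disturbances.

**Lemma 2.** Let Assumptions 1 and 3 hold. The safe case is feasible on $\mathcal X_{\rm S}$. There are a function $\psi$ and constants $0<c_1\le c_2$ and $\mu\in(0,1)$ with the following property. For all $x\in\mathcal X_{\rm S}$ and $w\in\mathcal W$, the successor $x^+$ lies in $\mathcal S$, and
$$c_1\|x\|\le\psi(x)\le c_2\|x\|,\qquad\psi(x^+)\le\mu\psi(x)+c_2\|w\|. \tag{7}$$

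*Proof.* See Appendix B. ∎

Replanning could in principle postpone the arrival in $\mathcal S$ forever. The next lemma excludes this. Let
$$\sigma=\inf\{t\ge1:g(x_t)\in\{0,1\}\}.$$

**Lemma 3.** Let Assumptions 1 and 3 hold. There is a constant $c_0$ with the following property. Suppose that $0<p(x_0)<1$, that $0\le\eta\le1/c_0$, and that a causal controller satisfies $q(m_t)\ge p(x_t)-\eta$ for $t<\sigma$. Then
$$\mathbb E\sigma\le c_0,\qquad\Pr(x_\sigma\in\mathcal S)\ge p(x_0)-c_0\eta .$$

*Proof.* See Appendix C. ∎

By Lemma 1(b), exact inputs satisfy the hypothesis with $\eta=0$. Together with Lemma 2, this shows that exact CVPM satisfies, for every $x_0$,
$$\Pr(\exists t\ge1:x_t\notin\mathcal X)\le v(x_0). \tag{8}$$

### B. Stability

In this subsection, Assumptions 1–3 hold. Let $\rho_0=\max\{\lambda,\mu\}$ and fix $\rho\in(\rho_0,1)$. Define
$$c_\rho=\frac{\rho}{\rho-\rho_0},\qquad b=\frac{\max_{u\in\mathcal U}\|Bu\|}{1-\lambda},\qquad\tau=\inf\{t\ge0:x_t\in\mathcal X_{\rm S}\},$$
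and
$$\Lambda(\varepsilon)=\exp\sqrt{\tfrac2n\,\ln\tfrac1\rho\,\ln\tfrac1\varepsilon}. \tag{9}$$
The function $\Lambda$ grows more slowly than every positive power of $1/\varepsilon$.

**Lemma 4.** Let $0<\delta\le r$. For every initial state and every disturbance sequence in $\mathbb R^n$, estimate (4) holds with
$$\gamma=\frac{c_2}{c_1}\Big(c_\rho+\frac b{\rho\delta}\Big).$$

*Proof.* See Appendix D. ∎

**Lemma 5.** There are $\delta_1,c>0$ and $\theta\in(0,1)$ such that $\Pr(\tau>t)\le c(1+\|x_0\|)\theta^t$ for all $\delta\in[0,\delta_1]$, all $x_0$, and all $t$.

*Proof.* See Appendix E. ∎

**Lemma 6.** There is $\delta_2>0$ such that exact CVPM satisfies, for all $x_0$ and all $\varepsilon\in(0,1)$,
$$\Pr\big(\exists t<\tau:\ s_t<\delta_2/\Lambda(\varepsilon)\big)\le\varepsilon\,v(x_0).$$

*Proof.* See Appendix F. ∎

These lemmas yield the main result.

**Theorem 1.** Let Assumptions 1–3 hold for either predictor, and let $\rho\in(\rho_0,1)$. There are $c,\delta_0>0$ and $\theta\in(0,1)$ such that, for every $\varepsilon\in(0,1)$ and every $x_0\in\mathbb R^n$, the closed loop with $\delta=\delta_0/\Lambda(\varepsilon)$ has the following properties.

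(i) Estimate (4) holds with $\gamma=c\Lambda(\varepsilon)$ for every disturbance sequence in $\mathbb R^n$.

(ii) With probability at least $1-\varepsilon v(x_0)$, all inputs $u_0,u_1,\dots$ are exact.

(iii) $\Pr(\exists t\ge1:x_t\notin\mathcal X)\le(1+\varepsilon)\,v(x_0)$.

(iv) $\Pr(\tau>t)\le c(1+\|x_0\|)\theta^t$ for all $t$, and almost surely no violation occurs after time $\tau$.

Exact CVPM satisfies (iv), and it satisfies (iii) with $\varepsilon=0$. For each $\varepsilon\in(0,1)$, its trajectory satisfies (4) with $\gamma=c\Lambda(\varepsilon)$ with probability at least $1-\varepsilon v(x_0)$.

*Proof.* Take $\delta_0=\min\{r,\delta_1,\delta_2\}$. Since $\Lambda\ge1$, Lemma 4 gives (i). Lemmas 5 and 2 give (iv), also for $\delta=0$.

Run the controller and exact CVPM from the same state with the same disturbances. The signal $s_t$ is the same in both loops. Their inputs can first differ only at a time with $x_t\notin\mathcal X_{\rm S}$ and $s_t<\delta$. By Lemma 2, exact CVPM remains in $\mathcal X_{\rm S}$ from its time $\tau$ on. By Lemma 6, the two trajectories therefore coincide forever with probability at least $1-\varepsilon v(x_0)$.

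This proves (ii). Combined with (8), it proves (iii). Combined with (i), it proves the last statement. ∎

### C. Extension to Unstable Systems and Inexact Optimization

Without Assumption 2, the stability estimate holds with nearly the probability of being safe.

**Corollary 1.** Let Assumptions 1 and 3 hold, and let $A$ and the norm be arbitrary. Apply exact CVPM with any fixed input where $p=0$. For each $\rho\in(\mu,1)$ there is $c$ such that, for all $x_0$ and $\varepsilon\in(0,1)$, the following event has probability at least $1-(1+\varepsilon)v(x_0)$: no violation ever occurs, and (4) holds with $\gamma=c\Lambda(\varepsilon)$.

The probabilities also need not be minimized exactly.

**Corollary 2.** In the setting of Theorem 1, suppose that the case distinction is made exactly, but the probabilistic case uses a plan whose success probability is only at least $p(x_t)-\eta$. For a suitable $\delta_0$ independent of $\eta$ and $\varepsilon$, property (i) holds and the violation probability is at most $v(x_0)+\varepsilon+c_0\eta$.

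*Proof of both corollaries.* See Appendix G. ∎

## V. Example

Let $n\ge2$, $d=10^{-4}$, and $a=6+d/2$. Consider
$$x^{(1)}_{t+1}=4x^{(2)}_t-u_t+w^{(1)}_t,\qquad x^{(2)}_{t+1}=u_t+w^{(2)}_t,\qquad x^{(i)}_{t+1}=w^{(i)}_t\quad(i\ge3). \tag{10}$$
Here $w=\operatorname{diag}(d,1,\dots,1)\,\omega$, where $\omega$ is a standard Gaussian vector truncated to $[-1,1]^n$. The sets are
$$\mathcal U=[-2,2],\qquad\mathcal X=[-a,a]\times[-4,4]^{n-1},\qquad\mathcal X_{\rm f}=[-a,a]\times[-\tfrac54,\tfrac54]^{n-1}.$$

Assumption 1 holds, and $A^2=0$. Assumption 3(a) holds with $\mathcal C=\mathcal X_{\rm f}$. Assumption 3(b) holds for every $N$ with $K=0$, $Q=I$, $R=1$, $Q_{\rm f}=I+A^\top A$, and $\mathcal Z=\mathcal X_{\rm f}\ominus\mathcal F_N$. Indeed, the box $\mathcal Z$ has first half-width $a-d$ if $N=1$ and $a-4-d$ otherwise. The set $A\mathcal Z\oplus A^N\mathcal W$ is a centered segment of the first axis, with half-length $5$ and $1$, respectively.

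### A. Limits of Probability Minimization

The state $x_{\rm e}=(6,2,0,\dots,0)$ is an equilibrium for $u=2$. Lowering the input there first drives $x^{(1)}$ toward its bound, so it is safer to wait for a favorable disturbance. Let
$$\mathcal T=\{x\in\mathcal X:|x^{(2)}-2|\le d/16\},\qquad\Delta=1/2000,$$
and call an input *low* if $u\le2-d/32$.

**Lemma 7.** Let $x\in\mathcal T$.

(a) For either predictor, a plan with a low first input has success probability at most $p(x)-\Delta$.

(b) If $u\in\mathcal U$ is not low and $\|w\|_\infty\le d/32$, the successor lies in $\mathcal T$.

*Proof.* See Appendix H. ∎

**Theorem 2.** Consider (10) with any $n\ge2$, any $N\ge1$, any norm, and any $\rho\in(0,1)$. In (a) and (b), let $x_0=x_{\rm e}$.

(a) No ISS causal controller attains the violation probability $v^\star(x_{\rm e})$. For either predictor, none applies only exact inputs almost surely.

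(b) There is $c'>0$ with the following property. Let $\varepsilon\in(0,1)$, and let a causal controller satisfy (4) for all disturbances in $\mathcal W$. Suppose that its violation probability is at most $v^\star(x_{\rm e})+\varepsilon$, or that it ever applies an inexact input with probability at most $\varepsilon$. Then $\gamma\ge c'\Lambda(\varepsilon)$.

(c) If a static feedback steers the undisturbed system from $x_{\rm e}$ to the origin, then its violation probability from some $x\in\mathcal X$ is at least $v^\star(x)+\Delta$.

*Proof.* Let $\chi$ be the first time $t$ at which $x_0,\dots,x_t\in\mathcal T$ and $u_t$ is low. By Lemma 7(a), an inexact input occurs with probability at least $\Pr(\chi<\infty)$.

Now let $p$ belong to the feedback predictor, and put $Y_t=1\{x_1,\dots,x_t\in\mathcal X\}\,p(x_t)$. Lemmas 1(c) and 7(a) give
$$\mathbb EY_{t+1}\le\mathbb EY_t-\Delta\Pr(\chi=t).$$
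By the definition of $p$, the probability of never violating the constraints is at most $\mathbb EY_t$ for each $t$. Hence
$$\Pr(\exists t\ge1:x_t\notin\mathcal X)\ge v^\star(x_{\rm e})+\Delta\Pr(\chi<\infty). \tag{11}$$
Let $r_{\mathcal T}=\min_{x\in\mathcal T}\|x\|>0$. Choose $0<r'\le\|x_{\rm e}\|$ such that $\|w\|\le r'$ implies $\|w\|_\infty\le d/32$.

(a) By ISS, there are $L$ and $r''\in(0,r']$ such that $\|x_L\|<r_{\mathcal T}$ whenever $\|w_j\|\le r''$ for all $j<L$. This event has positive probability. On it, $\chi<L$ by Lemma 7(b). Thus $\Pr(\chi<\infty)>0$, which proves both claims.

(b) Let $L$ be the least integer with $\gamma\rho^L\|x_{\rm e}\|<r_{\mathcal T}$. Since $\gamma\ge1$, we have $L\ge1$. Consider the event
$$E=\{\|w_{j-1}\|\le\rho^jr',\ 1\le j\le L\}.$$
On $E$ we have $s_L=\rho^L\|x_{\rm e}\|$. Hence $x_L\notin\mathcal T$ by (4), and $\chi<L$ by Lemma 7(b).

The density is bounded below on $\mathcal W$, so $\Pr(E)\ge\kappa^L\rho^{nL(L+1)/2}$ for a constant $\kappa>0$. By (11) and the first paragraph, either hypothesis gives
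$$\varepsilon\ge\Delta\Pr(E)\ge\rho^{n(L+L_1)^2/2},$$
where $L_1\ge0$ is independent of $L$. By (9), this means $\rho^{-(L+L_1)}\ge\Lambda(\varepsilon)$. Minimality of $L$ now yields
$$\gamma\ge\frac{r_{\mathcal T}}{\|x_{\rm e}\|}\rho^{-(L-1)}\ge\frac{r_{\mathcal T}\,\rho^{L_1+1}}{\|x_{\rm e}\|}\Lambda(\varepsilon).$$

(c) The undisturbed trajectory leaves $\mathcal T$. By Lemma 7(b), the feedback is low at some $x\in\mathcal T$. Apply Lemma 7(a) at this $x$. ∎

### B. Comparison with the Quadratic Surrogate

For the open-loop predictor, membership in $\mathcal X_{\rm S}$ depends only on $x^{(2)}$. Let $z$ be the largest admissible value. By Lemma 2, some $u$ satisfies $4z-u+d\le a$ and $u+1\le z$. Therefore $z<5/3$.

The surrogate of [1] minimizes a weighted distance of the predicted means from $\mathcal X_{\rm S}$. Zero inputs make this distance zero, so every minimizer has $u_0<5/3$. From $x_{\rm e}$, this gives $x^{(1)}_1>8-5/3-d>a$, and a violation is certain. Exact CVPM avoids all violations from $x_{\rm e}$ with probability at least $1/24$, by (8) and Appendix H.

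## VI. Discussion

Assumption 2 is necessary for Theorem 1(i). With bounded inputs, an undisturbed mode with an eigenvalue of modulus at least one decreases by at most a constant per step. This contradicts (4) for large initial states.

Assumption 3(a) is necessary whenever an ISS controller is to be almost surely safe from even one initial state. To see this, use the feedback predictor, whose Bellman equation does not require that assumption. Almost sure safety forces $q(m_t)=1$ almost surely. Runs of small disturbances have positive probability and, by ISS, bring $m_t$ arbitrarily close to zero. Continuity gives $q(0)=1$, so $\mathcal C=\mathcal S$ satisfies Assumption 3(a).

The results have limitations. The feedback predictor requires dynamic programming, and the open-loop predictor requires multivariate integrals. Both cost more than the quadratic program of [1]. The constants $c_0$, $\delta_0$, and $\theta$ come from compactness arguments and are not explicit, although Lemma 4 holds for any $\delta\in(0,r]$. Theorem 2 is a worst-case statement, so particular systems may admit smaller gains.

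## VII. Conclusion

Under Assumptions 1–3, exact CVPM reaches the safe set in finite time and achieves its predicted violation probability, but it need not be ISS. One scalar of memory restores global exponential ISS at a relative increase in risk of at most $\varepsilon$. The resulting gain is of order $\Lambda(\varepsilon)$, and this order cannot be improved in general.

## Appendix A: Proof of Lemma 1

We use the following standard facts.

- For bounded Borel $f$, the map $m\mapsto\mathbb Ef(m+w)$ is continuous, because translation is continuous in $L^1$.
- For closed $\mathcal A$, we have $\Pr(m+w\in\mathcal A)=1$ if and only if $\{m\}\oplus\mathcal W\subseteq\mathcal A$.
- Integrating a log-concave function over some of its variables gives a log-concave function [17]. So does maximizing over some variables on a convex set.
- If $f:\mathbb R^n\to[0,1]$ is log-concave and $f(0)=1$, then $f(tx)\ge f(x)^t$ for $t\in(0,1)$. For $a\in(0,1)$, each ray from the origin therefore meets $\{f=a\}$ at most once, so this set has measure zero.

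*Feedback predictor.* We follow [7], [8]. Set $p_0=1$ and
$$q_k(m)=\mathbb E(1_{\mathcal X}p_k)(m+w),\qquad p_{k+1}(x)=\max_{u\in\mathcal U}q_k(Ax+Bu).$$
These functions are continuous and log-concave, and they decrease to limits $q_\infty$ and $p_\infty$. Bounded convergence gives $q_\infty(m)=\mathbb E(1_{\mathcal X}p_\infty)(m+w)$, which is continuous. By Dini's theorem, $q_k\to q_\infty$ uniformly on compact sets. Hence $p_\infty(x)=\max_uq_\infty(Ax+Bu)$, and $p_\infty$ is continuous and log-concave.

By backward induction, no causal controller keeps $x_1,\dots,x_k$ in $\mathcal X$ with probability greater than $p_k(x_0)$. Thus $p\le p_\infty$. Under maximizing inputs, $1\{x_1,\dots,x_t\in\mathcal X\}\,p_\infty(x_t)$ is a martingale. Then $\Pr(x_1,\dots,x_t\in\mathcal X)\ge p_\infty(x_0)$ for all $t$, so $p=p_\infty$ and the supremum is attained. Conditioning on $x_1$ gives (b), and (c) follows.

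By induction, $p_k=1$ on $\mathcal C$. Hence $\mathcal W\subseteq\mathcal S$ and $p(0)=1$, which completes (a).

*Open-loop predictor.* The value $P_k(x,\underline u)$ is the probability that $(w_0,\dots,w_{k-1})$ lies in a fixed convex set translated by a linear function of $(x,\underline u)$. It is therefore continuous and log-concave, and so is $\max_{\underline u}P_k(\cdot,\underline u)$. This maximum equals one at the origin, because $\mathcal F_j\subseteq\mathcal X_{\rm f}$ for $j\le N$. Since $p$ is the largest of these $N$ functions, it is continuous, attained, and has the stated null level sets.

For $0\le j\le N$, let $\mathcal Z_j=\mathcal Z\oplus\bigoplus_{i=j}^{N-1}A^i\mathcal W$. Then $\mathcal Z_j\oplus\mathcal F_j=\mathcal X_{\rm f}$. Cancellation for compact convex sets gives $\mathcal X_{\rm f}\ominus\mathcal F_j=\mathcal Z_j$. Thus $P_k=1$ exactly when $\bar x_j\in\mathcal X\ominus\mathcal F_j$ for $1\le j<k$ and $\bar x_k\in\mathcal Z_k$.

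For $j<N$, write a point of $\mathcal Z_j$ as $z+f$ with $z\in\mathcal Z$ and $f\in\bigoplus_{i=j}^{N-1}A^i\mathcal W$. The input $Kz$ moves it to $A_Kz+Af\in\mathcal Z_{j+1}$. Every plan with $P_k=1$ therefore extends to a feasible point of (5), and (5) is feasible on $\mathcal Z_0=\mathcal X_{\rm f}\supseteq\mathcal W$. This proves (d) and completes (a).

For (b), if $k=1$, use $g=1$ on $\mathcal X_{\rm f}$. If $k\ge2$, then
$$P_k(x,\underline u)=\mathbb E\big[1_{\mathcal X}(x_1)P_{k-1}(x_1,(u_1,\dots,u_{k-1}))\big]\le\mathbb Eg(x_1).\qquad∎$$

## Appendix B: Proof of Lemma 2

*Feedback predictor.* We use the gauge construction of set-invariance theory [18]. The set $\mathcal S$ is compact and convex and contains $\mathcal W$. Its gauge $\psi$ is therefore subadditive and bounded above and below by positive multiples of the norm.

Moreover, $q(m)=1$ exactly when $m\in\mathcal S\ominus\mathcal W$, and this set is convex and contains zero. By Lemma 1(c), condition (6) is feasible if $x\in\mathcal X_{\rm S}$ and $\psi(x)\ge1$. If $0<\psi(x)<1$, scale an input that is feasible at $x/\psi(x)\in\mathcal S$. At $x=0$, take $u=0$. In each case $Ax+Bu\in\mathcal S\ominus\mathcal W$, so $x^+\in\mathcal S$.

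If $0\ne m\in\mathcal S\ominus\mathcal W$, then $(1+r/\|m\|)m\in\mathcal S$. Hence $\psi(m)\le\mu:=\bar r/(\bar r+r)$, where $\bar r=\max_{x\in\mathcal S}\|x\|$. Condition (6) and subadditivity give $\psi(x^+)\le\mu\psi(x)+\psi(w)$.

*Open-loop predictor.* We use the shift argument of [16]. Extend the optimizer of (5) by $u_N=K\bar x_N$. From $x^+=\bar x_1+w\in\mathcal X$, the sequence $\underline u'=(u_1,\dots,u_N)$ has predictions $\bar x_{j+1}+A^jw$. They lie in $\mathcal X\ominus\mathcal F_j$ for $j<N$, and $A_K\bar x_N+A^Nw\in\mathcal Z$. Thus $x^+\in\mathcal S$.

Let $\psi=\sqrt V$, so that $\psi(x)\ge\|x\|_Q\ge c_1\|x\|$. The optimizer has norm at most a constant times $\|x\|$ if $\|x\|\ge r$, because $\mathcal U$ is bounded. If $0<\|x\|<r$, scaling a feasible sequence for $rx/\|x\|$ gives a feasible sequence with such a bound, because the constraints are convex and hold at $(0,0)$. Hence $\psi(x)\le c_2\|x\|$. Enlarge $c_2>c_1$ so that also $\sqrt{J(w,0)}\le c_2\|w\|$.

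The function $\sqrt J$ is a norm in $(x,\underline u)$. Assumption 3(b) gives $J(\bar x_1,\underline u')\le V(x)-\|x\|_Q^2$. Therefore
$$\psi(x^+)\le\sqrt{J(\bar x_1,\underline u')}+\sqrt{J(w,0)}\le\sqrt{1-c_1^2/c_2^2}\;\psi(x)+c_2\|w\|.\qquad∎$$

## Appendix C: Proof of Lemma 3

Define
$$\varphi(m)=\operatorname{Var}g(m+w)+\Pr\big(g(m+w)\in\{0,1\}\big).$$
This function is continuous and equals one outside the compact set $\mathcal X\oplus(-\mathcal W)$. If the variance vanishes, then $g(m+w)$ is almost surely constant. By Lemma 1(a), the constant is $0$ or $1$, and then $\varphi(m)=1$. Thus $\varphi$ is positive everywhere, and $\varphi_0=\inf\varphi>0$. Set $c_0=4/\varphi_0$.

Let $M_0=p(x_0)$ and $M_t=g(x_t)$ for $t\ge1$. On $\{t<\sigma\}$ we have $M_t=p(x_t)$ and
$$\mathbb E\big[M_{t+1}^2+1\{\sigma=t+1\}\mid\mathcal H_t\big]=q(m_t)^2+\varphi(m_t)\ge M_t^2-2\eta+\varphi_0\ge M_t^2+\varphi_0/2 .$$
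Summing over $t<\min\{\sigma,T\}$ and using $0\le M_t\le1$ gives $(\varphi_0/2)\,\mathbb E\min\{\sigma,T\}\le2$ for every $T$. Hence $\mathbb E\sigma\le c_0$.

On $\{t<\sigma\}$ we also have $\mathbb E[M_{t+1}\mid\mathcal H_t]\ge M_t-\eta$. Optional stopping gives $\mathbb EM_\sigma\ge p(x_0)-c_0\eta$. Finally, $M_\sigma=1_{\mathcal S}(x_\sigma)$. ∎

## Appendix D: Proof of Lemma 4

Since $s_k\le s_{k+1}/\rho$ and $\|w_k\|\le s_{k+1}$, we have the following implication for nonnegative $y_k$ and $\Gamma\ge\kappa c_\rho\ge0$:
$$y_k\le\Gamma s_k\ \text{ and }\ y_{k+1}\le\rho_0y_k+\kappa\|w_k\|\quad\Longrightarrow\quad y_{k+1}\le\Gamma s_{k+1}. \tag{12}$$
For any admissible inputs, $y_k=\max\{\|x_k\|-b,0\}$ satisfies $y_{k+1}\le\lambda y_k+\|w_k\|$. Hence
$$\|x_k\|\le c_\rho s_k+b\qquad\text{for all }k. \tag{13}$$

Put $\Gamma=c_\rho+b/(\rho\delta)$ and fix $t$. If $s_t\ge\delta$, then (13) gives $\|x_t\|\le\Gamma s_t$.

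Otherwise, let $t_1$ be the least index such that $s_k<\delta$ for all $k\in[t_1,t]$. Either $t_1=0$ or $s_{t_1}\ge\rho\delta$. In both cases $\|x_{t_1}\|\le\Gamma s_{t_1}$. For $t_1\le k<t$ we have $\|w_k\|\le s_{k+1}<r$, so $w_k\in\mathcal W$.

On this interval, the controller is therefore in the recovery case until the state first lies in $\mathcal X_{\rm S}$, and in the safe case afterwards. In the first phase, (12) with $y_k=\|x_k\|$ and $\kappa=1$ gives $\|x_k\|\le\Gamma s_k$. In the second phase, (7) and (12) with $y_k=\psi(x_k)$ and $\kappa=c_2$ give $\psi(x_k)\le c_2\Gamma s_k$. Thus $\|x_t\|\le(c_2/c_1)\Gamma s_t$. ∎

## Appendix E: Proof of Lemma 5

Let $\Pr_x$ denote the law of the Markov chain produced by exact CVPM from $x$.

*Step 1: $\Pr_x(\tau<\infty)>0$ for all $x$.* For $p(x)>0$, this is trivial or follows from Lemma 3. Let $p(x)=0$. Suppose that $\|w_k\|\le(1-\lambda)r/2$ for a sufficiently long finite time, which has positive probability. As long as the recovery case applies, $\|x_k\|\le\lambda^k\|x\|+r/2$. Since $p=1$ on the ball of radius $r$, the chain enters $\{p>0\}$. The strong Markov property completes the step.

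*Step 2: uniformity.* Let $r_1=1+b+\max_{w\in\mathcal W}\|w\|/(1-\lambda)$. The functions
$$H_k(m)=\mathbb E\,\Pr\nolimits_{m+w}(\tau\le k)$$
are continuous, although the feedback need not be. They increase with $k$ and have a positive limit at every $m$. The open sets $\{H_k>0\}$ thus cover the compact set $\{Ax+Bu:\|x\|\le r_1,\ u\in\mathcal U\}$, and one of them contains it. Hence there are $T$ and $\alpha_1>0$ with
$$\Pr\nolimits_x(\tau\le T)\ge\alpha_1\qquad\text{for }\|x\|\le r_1 .$$

*Step 3: the tail.* Let $\delta\le\delta_1:=\rho^Tr$. Let $t_0$ be the least nonnegative integer with $\lambda^{t_0}\|x_0\|\le1$. Almost surely, $\|x_t\|\le r_1$ for $t\ge t_0$.

Let $\alpha_2=\Pr(\|w\|\ge r)\in(0,1)$. If $\|w_t\|\ge r$, then $s_k\ge\delta$ for the next $T$ steps, and the controller agrees there with exact CVPM. Therefore
$$\Pr(\tau\le t+T+1\mid\mathcal H_t)\ge\alpha_1\alpha_2\qquad\text{for }t\ge t_0 .$$
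With $\theta=\max\{\lambda,(1-\alpha_1\alpha_2)^{1/(T+1)}\}$, iteration gives $\Pr(\tau>t)\le\theta^{t-t_0-T-1}$. Finally, $\theta^{-t_0}\le\lambda^{-t_0}\le(1+\|x_0\|)/\lambda$. ∎

## Appendix F: Proof of Lemma 6

The claim is trivial for $x_0\in\mathcal X_{\rm S}$. Assume $x_0\notin\mathcal X_{\rm S}$, so that $s_0>r$. Write $\ell=\ln(1/\rho)$.

*Step 1: a small signal requires a long run of small disturbances.* Let $0<\delta\le\rho r/2$ and $L=\lfloor\ln(r/(2\delta))/\ell\rfloor$, so that $\delta\le\rho^Lr/2$. Suppose $s_k<\delta$. Then $k>L$, because $s_k\ge\rho^ks_0$. With $t=k-L$, equation (3) gives
$$s_t\le r/2,\qquad\|w_{t+j-1}\|\le s_{t+j}\le\rho^{j-L}s_k\le\rho^jr/2\quad(1\le j\le L).$$
These $L$ disturbances are independent of $\mathcal H_t$. For any causal controller and any stopping time $\vartheta$, a union bound therefore gives
$$\Pr(\exists k<\vartheta:s_k<\delta)\le\pi_L\,\mathbb E\,\#\{t<\vartheta:s_t\le r/2\},\qquad\pi_L=\prod_{j=1}^L\Pr(\|w\|\le\rho^jr/2). \tag{14}$$

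A log-concave density is bounded, so $\pi_L\le c_w^L\rho^{nL^2/2}$ for some $c_w\ge1$. Given $c_3\ge1$, choose $L_0\ge1$ with $n\ell L_0/2\ge\ln(c_3c_w)$. Then $c_3\pi_L\le\rho^{n(L-L_0)^2/2}$ for $L\ge L_0$.

Take $\delta_2=\rho^{L_0+1}r/2$. For $\delta\le\delta_2/\Lambda(\varepsilon)$, we have $L-L_0\ge\ln\Lambda(\varepsilon)/\ell$. By (9),
$$c_3\pi_L\le\varepsilon. \tag{15}$$
It remains to bound the expected count in (14), for $\vartheta=\tau$, by $c_3v(x_0)$.

*Step 2: the factor $v(x_0)$.* The function $q$ is continuous with compact support, and $\{q=1\}=\mathcal S\ominus\mathcal W$. Hence there is $v_0\in(0,1)$ such that $q(m)>1-v_0$ implies that $m$ is within distance $r/2$ of $\mathcal S\ominus\mathcal W$. Consequently,
$$q(m)>1-v_0\ \text{ and }\ \|w\|\le r/2\quad\Longrightarrow\quad m+w\in\mathcal S. \tag{16}$$

With $M_t$ as in Appendix C, let $\sigma_1=\inf\{t:M_t\le1-v_0\}$. For $t<\sigma_1$, Lemma 1(b) gives
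$$\mathbb E[M_{t+1}\mid\mathcal H_t]=q(m_t)\ge M_t>1-v_0 .$$
Thus $1-M_{\min\{t,\sigma_1\}}$ is a nonnegative supermartingale. Its maximal inequality yields $\Pr(\sigma_1<\infty)\le v(x_0)/v_0$.

Let $\nu=\inf\{t:s_t\le r/2,\ x_t\notin\mathcal X_{\rm S}\}$. If $\nu$ is finite, then $\nu\ge1$, $\|w_{\nu-1}\|\le r/2$, and $x_\nu\notin\mathcal S$. By (16), $\sigma_1\le\nu-1$. Hence
$$\Pr(\nu<\infty)\le v(x_0)/v_0. \tag{17}$$

*Step 3: the count.* The count in (14) is at most $(\tau-\nu)1\{\nu<\tau\}$. By (13), $\|x_\nu\|\le c_\rho r/2+b$. By Lemma 5, the expected time to reach $\mathcal X_{\rm S}$ is bounded on this ball. The strong Markov property and (17) bound the expected count by $c_3v(x_0)$, with $c_3$ independent of $x_0$ and $\varepsilon$. Now (14) and (15) prove the lemma. ∎

## Appendix G: Proof of the Corollaries

*Corollary 1.* Use $\rho_0=\mu$ in (12). The case $p(x_0)=0$ is trivial, and the case $p(x_0)=1$ follows from (7) and (12).

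Otherwise, note that (14)–(17) do not use Assumption 2. For $\vartheta=\sigma$, Lemma 3 and (17) bound the expected count in (14) by $c_0v(x_0)/v_0$. Apply (15) with $c_3=c_0/v_0$ and $\delta=\delta_2/\Lambda(\varepsilon)$. By Lemma 3, with probability at least $1-(1+\varepsilon)v(x_0)$, we have $x_\sigma\in\mathcal S$ and $s_t\ge\delta$ for all $t<\sigma$.

On this event, $x_t\in\mathcal X$ and $s_t\ge\rho\delta$ for $1\le t\le\sigma$. Thus $\|x_t\|\le\Gamma s_t$ up to time $\sigma$, where $\Gamma=c_\rho+\max_{x\in\mathcal X}\|x\|/(\rho\delta)$. After $\sigma$, Lemma 2 and (12) give safety and $\|x_t\|\le(c_2/c_1)\Gamma s_t$. ∎

*Corollary 2.* The proof of Lemma 4 does not depend on the inputs of the probabilistic case, so (i) holds. The risk bound is immediate if $\eta>1/c_0$ or $p(x_0)\in\{0,1\}$.

Otherwise, consider the inexact controller with threshold zero. By Lemmas 1(b) and 3, it satisfies $\mathbb E\sigma\le c_0$ and $\Pr(x_\sigma\in\mathcal S)\ge p(x_0)-c_0\eta$. Use (14) with $\vartheta=\sigma$ and (15) with $c_3=c_0$. They show that the threshold $\delta_0/\Lambda(\varepsilon)$ alters its inputs before time $\sigma$ with probability at most $\varepsilon$, provided that $\delta_0$ is small enough. Lemma 2 completes the proof. ∎

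## Appendix H: Proof of Lemma 7

(a) Each coordinate of $\omega$ has a symmetric unimodal density with values in $[1/3,1]$ on $[-1,1]$. Let $\Phi$ be its distribution function. Let $\Pi(x,u)$ be the best success probability among plans with first input $u$.

The first coordinate of the successor does not influence later states. It matters only through the bound $a$, which $\mathcal X$ and $\mathcal X_{\rm f}$ share. Its lower bound is inactive for $x\in\mathcal T$. By independence of the coordinates of $w$,
$$\Pi(x,u)=\Phi\Big(y-\frac{2-u}d\Big)\,h(u),\qquad y=\frac12-\frac{4(x^{(2)}-2)}d\in\Big[\frac14,\frac34\Big].$$
For either predictor, $h(u)$ is a supremum of expressions $\mathbb Ef(u+w^{(2)})$ over a fixed family of functions $f$ with values in $[0,1]$.

Shifting the law of $w^{(2)}$ by $e$ changes it by at most $|e|$ in total variation. Hence $h$ is $1$-Lipschitz. Reaching $\mathcal X_{\rm f}$ in one step ensures success, so
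$$h(2)\ge\Pr(w^{(2)}\le-3/4)\ge1/12,\qquad p(x)\ge\Pi(x,2)\ge1/24 .$$

If $u\le2-2d$, then $\Pi(x,u)=0$. If $2-2d\le u\le2-d/32$, then
$$\Pi(x,u)\le\Big(\Phi(y)-\frac1{96}\Big)\big(h(2)+2d\big)\le\Pi(x,2)-\frac1{1152}+2d\le p(x)-\Delta .$$

(b) The second coordinate of the successor differs from $2$ by at most $d/32+d/32=d/16$. The first differs from $6$ by at most $d/4+d/32+d/32<d/2$. The remaining coordinates have modulus at most $d/32$. ∎

## References

[1] M. Fink, T. Brüdigam, D. Wollherr, and M. Leibold, "Minimal constraint violation probability in model predictive control for linear systems," arXiv preprint, February 2024.

[2] T. Brüdigam, V. Gaßmann, D. Wollherr, and M. Leibold, "Minimization of constraint violation probability in model predictive control," *Int. J. Robust Nonlinear Control*, 2021.

[3] M. Fink, D. Wollherr, and M. Leibold, "Stochastic model predictive control with minimal constraint violation probability for time-variant chance constraints," *IEEE Control Syst. Lett.*, vol. 8, pp. 1385–1390, 2024.

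[4] J. Köhler and M. N. Zeilinger, "A model predictive control framework with robust stability guarantees under unbounded disturbances," arXiv:2207.10216.

[5] A. Didier and M. N. Zeilinger, "A multiobjective approach to robust predictive control barrier functions for discrete-time systems," arXiv:2503.19485.

[6] M. Pfefferkorn and R. Findeisen, "Probabilistically input-to-state stable stochastic model predictive control," arXiv:2410.08186.

[7] A. Abate, M. Prandini, J. Lygeros, and S. Sastry, "Probabilistic reachability and safety for controlled discrete time stochastic hybrid systems," *Automatica*, 2008.

[8] A. P. Vinod and M. M. K. Oishi, "Stochastic reachability of a target tube: Theory and computation," *Automatica*, 2021.

[9] Y. Gao, K. H. Johansson, and L. Xie, "Computing probabilistic controlled invariant sets," arXiv:1905.04117.

[10] N. Schmid, J. Choi, O. So, and C. Fan, "Maximizing reach-avoid probabilities for linear stochastic systems via control architectures," arXiv:2601.16290.

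[11] D. P. Bertsekas, *Dynamic Programming and Optimal Control*, vol. I. Athena Scientific, 2005.

[12] K. Wang and S. Gros, "Recursive feasibility of stochastic model predictive control with mission-wide probabilistic constraints," arXiv:2110.04570.

[13] Y. Lu and Y. Mo, "Safe and efficient switching mechanism design for uncertified linear controller," arXiv:2210.14595.

[14] A. Girard, "Dynamic triggering mechanisms for event-triggered control," *IEEE Trans. Autom. Control*, 2015.

[15] L. Grüne, "Input-to-state dynamical stability and its Lyapunov function characterization," *IEEE Trans. Autom. Control*, 2002.

[16] L. Chisci, J. A. Rossiter, and G. Zappa, "Systems with persistent disturbances: Predictive control with restricted constraints," *Automatica*, 2001.

[17] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, 1973.

[18] F. Blanchini, "Set invariance in control," *Automatica*, 1999.
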